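# Approximation of bound constrained control problems for the planar Poisson equation with analytic data in quasi-polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the regularized tracking problem for Poisson's equation on a polygon, with a distributed control and constant bounds. The target $y_d$ is analytic up to the boundary, and $-\Delta y_d$ is not identically equal to one of the bounds. Nothing is assumed about the active set. We show that the optimal control and state can be approximated in $L^2$ to $n$ binary digits with $\exp(O(\log^3 n))$ parameters. For rational data and a target computable in polynomial time, the same bound holds for the number of bit operations. The convergence is thus faster than every algebraic order.

**Keywords:** elliptic optimal control, bound constraints, Newton's method, unfitted $hp$ approximation, complexity.

## 1. Introduction

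An optimal control usually has a kink where it reaches a bound, and this kink limits the order of standard discretizations. For ordinary differential equations, Alt (2003) removed the limitation under the assumption of finitely many nontangential junctions. He continued each arc beyond its junction point, approximated the continuations by piecewise polynomials, and applied Newton's method. For distributed control of an elliptic equation the junction points become unknown curves, which may cross or touch.

For the elliptic problem, first order estimates go back to Falk (1973). Second order is obtained by postprocessing in Meyer, Rösch (2004), and by variational discretization in Hinze (2005). Elements of higher degree are treated in Sevilla, Wachsmuth (2010) and Rösch, Wachsmuth (2017). To our knowledge, all published rates for distributed controls are algebraic, so that $n$ digits cost $2^{cn}$ unknowns.

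Without constraints, the $hp$ method needs only polynomially many unknowns in $n$ (see Guo, Babuška, 1986). Wachsmuth, Wurst (2016) extend this to constrained boundary control with finitely many switching points. There the singularities are points, toward which a mesh can be graded. Along a curved junction, no triangulation with straight edges gives more than an algebraic rate (Proposition 6.1 below).

In this paper we treat the linear-quadratic distributed control problem for Poisson's equation on a polygon, with positive control cost and constant bounds $a<b$. We assume that the target $y_d$ is analytic up to the boundary and that $-\Delta y_d\not\equiv a$, $-\Delta y_d\not\equiv b$. We prove that $n$ digits can be obtained with $\exp(O(\log^3n))$ parameters. Equivalently, $N$ parameters give the $L^2$ error

$$\exp\bigl(-\exp(c(\log N)^{1/3})\bigr).$$

If the data are rational and $y_d$ is computable in polynomial time, then $N$ may count all bit operations. We require neither transversality, nor smoothness of the junction curves, nor finiteness of their number.

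The method is an active set iteration in which every active set is bounded by algebraic curves. The main step is a planar counterpart of Lemma 2.1 of Alt (2003). Away from a controlled finite set, each piece of a Newton iterate extends analytically across its bounding curves, with bounds independent of the distance between the curves. The mesh therefore has to be graded only toward points. Its size grows by a controlled factor in each step, and $O(\log n)$ steps suffice.

Several ingredients have known origins. The iteration is the semismooth Newton method of Hintermüller, Ito, Kunisch (2002), and orders above one under a measure condition appear in Ulbrich (2003). Cut elements for a given smooth interface are analyzed in Hansbo, Hansbo (2002) and Lehrenfeld, Reusken (2018), and nonconforming $hp$ least squares methods in Dutt, Tomar, Kumar (2002). We obtain analyticity from a parameter-dependent change of variables, as in Angenent (1990). For gradient bounds independent of the distance between interfaces see Li, Vogelius (2000). Coverings of semialgebraic sets by logarithmically many analytic charts are due to Yomdin (2008) and, with polynomial dependence on the degree, to Binyamini, Novikov (2019).

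Section 2 states the problem and derives a measure estimate from the data. Section 3 proves the extension result, and Section 4 estimates a Newton step. Section 5 defines the discretization. The main theorem is proved in Section 6.

## 2. Optimality conditions

Let $\Omega\subset\mathbb R^2$ be a connected open polygon with Lipschitz boundary, not necessarily convex. After scaling and translation, $\overline\Omega\subset(0,1)^2$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$. For $\alpha>0$ and real numbers $a<b$ we consider

$$\text{(OC)}\qquad \mathrm{Min}_{(y,u)}\ \tfrac12\|y-y_d\|^2+\tfrac\alpha2\|u\|^2$$

subject to

$$-\Delta y=u\ \text{ in }\Omega,\qquad y\in H^1_0(\Omega),\qquad a\le u\le b\ \text{ a.e. in }\Omega .$$

Our assumptions concern the data only:

(C1) $y_d$ is real analytic in a neighborhood of $\overline\Omega$.

(C2) Neither $\Delta y_d+a$ nor $\Delta y_d+b$ vanishes identically in $\Omega$.

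Positive constants $C,c$ depend only on $\Omega,\alpha,a,b,y_d$ and may change from line to line.

Let $S$ be the solution operator of the Dirichlet problem for $-\Delta$. There is $\beta\in(0,1/2)$ such that $S$ maps $L^2(\Omega)$ boundedly into $H^{3/2+\beta}(\Omega)\subset L^\infty(\Omega)$, and its values are of class $H^2$ away from the vertices (see Grisvard, 1985).

Let $\Pi$ be the projection of $\mathbb R$ onto $[a,b]$. Problem (OC) has a unique solution $(\tilde y,\tilde u)$. With the scaled adjoint state $\tilde v\in H^1_0(\Omega)$ it is characterized by

$$-\Delta\tilde y=\tilde u,\qquad -\alpha\Delta\tilde v+\tilde y=y_d,\qquad \tilde u=\Pi(\tilde v).\tag{1}$$

We put $\tilde w=(\tilde y,\tilde v)$. The next lemma is the only information on the junction set that we need.

LEMMA 2.1 *Let* (C1), (C2) *hold. There is $\gamma\in(0,1]$ such that, for $0<\delta\le1$,*

$$\operatorname{meas}\{x\in\Omega:\operatorname{dist}(\tilde v(x),\{a,b\})\le\delta\}\le C\delta^\gamma .$$

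*Proof.* We use the following inequality (see Carbery, Christ, Wright, 1999): if $f\in C^m$ and $|f^{(m)}|\ge\lambda>0$ on an interval, then

$$\operatorname{meas}\{|f|\le\delta\}\le C_m(\delta/\lambda)^{1/m}.\tag{2}$$

It suffices to treat the bound $b$. Put $g=\Delta y_d+b$ and $\tau=\delta^{1/56}$. By (C1), (C2), at every point of $\overline\Omega$ either $g$ or a directional derivative of $g$ of some order is nonzero. Compactness, (2) and Fubini's theorem give $\gamma_0\in(0,1]$ such that the points of $\Omega$ with $|g|\le2\tau$ or $\operatorname{dist}(\cdot,\partial\Omega)\le\tau$ have total measure at most $C\tau^{\gamma_0}$.

Let $x$ be any other point with $|\tilde v(x)-b|\le\delta$. By (1),

$$\alpha|\Delta^2\tilde v(x)|=|\tilde u(x)-b+g(x)|\ge\tau .$$

The functions $\tilde u,\tilde y,\tilde v$ are bounded. Interior estimates give successively $\tilde v,\tilde u\in C^{0,1/2}$, $\tilde y\in C^{2,1/2}$ and $\tilde v\in C^{4,1/2}$. By scaling, the last norm is at most $C\tau^{-5}$ on the disc of radius $\tau/2$ about $x$.

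The mean of $\partial_\nu^4$ over all unit vectors $\nu$ is $\frac38\Delta^2$. Hence, for some $\nu$, we have $|\partial_\nu^4\tilde v|\ge c\tau$ on the disc of radius $r=c\tau^{12}$ about $x$. By (2), the set $\{|\tilde v-b|\le\delta\}$ has measure at most $Cr(\delta/\tau)^{1/4}$ in this disc. At most $Cr^{-2}$ such discs cover all the points $x$ considered. Together they contribute at most $C\tau^{-13}\delta^{1/4}=C\tau$. Thus $\gamma=\gamma_0/56$ is admissible. ■

A *pattern* is a partition of $\Omega$ into measurable sets $A_a,A_b,I$. Let $\chi$ be the indicator function of $I$, and let $u_A$ equal $a$, $b$, $0$ on $A_a$, $A_b$, $I$, respectively. With a pattern we associate the linear problem for $w=(y,v)\in H^1_0(\Omega)^2$,

$$L_\chi w:=(-\Delta y-\chi v,\ -\alpha\Delta v+y)=(u_A,y_d).\tag{3}$$

LEMMA 2.2 *The operator $L_\chi$ and its transpose $L_\chi^*$ are isomorphisms from $H_0^1(\Omega)^2$ to $H^{-1}(\Omega)^2$. Their inverses are bounded independently of the pattern, also as maps from $L^2(\Omega)^2$ to $H^{3/2+\beta}(\Omega)^2$.*

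*Proof.* If $L_\chi(y,v)=(f_1,f_2)$, then

$$y=S(\chi v+f_1),\qquad \alpha v+S^2(\chi v)=Sf_2-S^2f_1 .$$

Testing the second equation with $\chi v$ gives $\alpha\|\chi v\|\le\|Sf_2-S^2f_1\|$. The two equations then bound $y,v$ in $H^1_0$. Since $L_\chi$ is a compact perturbation of an isomorphism, it is invertible. The bound passes to the transpose. For right-hand sides in $L^2$, both components of the solution have Laplacians bounded in $L^2$, which gives the last assertion. ■

## 3. Regularity across junction curves

For a real polynomial $R$ in two variables, let $Z(R)\subset\mathbb R^2$ be its zero set. Given $z\in Z(R)$ and $s>0$, we use local coordinates $(\xi,\eta)=(x-z)/s$, possibly interchanged. Let $B$ be the box $|\xi|,|\eta|\le1$.

We call $R$ *flat at $z$ on the scale $s$* if there are holomorphic functions $\theta_1,\dots,\theta_m$ on $\{\xi\in\mathbb C:|\xi|<2\}$, with $m\le\deg R$, which have the following properties. They are real and strictly ordered on $(-2,2)$. Their real graphs lie in $Z(R)$ and cover $Z(R)\cap B$. On the whole disc,

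$$|\theta_i'|\le3,\qquad|\operatorname{Im}\theta_i'|\le\tfrac12,\qquad|\theta_i'-\theta_j'|\le|\theta_i-\theta_j|.\tag{4}$$

The graphs divide the real strip $|\xi|<2$ into $m+1$ open *layers*, which may be arbitrarily thin.

LEMMA 3.1 *Let $R$ be square-free, of degree at most $D$, where $D\ge1$. There is a set $E\subset\mathbb R^2$ of at most $CD^3$ points, containing all real solutions of $R=0$, $\nabla R=0$, such that $R$ is flat at every $z\in Z(R)$ on every scale*

$$0<s\le c_0D^{-2}\operatorname{dist}(z,E).$$

*The constants $C,c_0$ are absolute.*

*Proof.* For $\sigma\in\{\pm1,\pm2,\pm3\}$ write $d_\sigma=\partial_1+\sigma\partial_2$ and $R_\sigma=R/\gcd(R,d_\sigma R)$. This division removes exactly the complex lines of slope $\sigma$, so $R_\sigma$ and $d_\sigma R_\sigma$ are coprime. Let $\Sigma\subset\mathbb C$ consist of

- the zeros of the leading coefficient and of the discriminant of $R$ with respect to $x_2$;
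- the first coordinates of the common complex zeros of $R_\sigma$ and $d_\sigma R_\sigma$, for the six values of $\sigma$.

By Bézout's theorem, $\#\Sigma\le CD^2$. Let $R^*$ be $R$ with all factors depending only on $x_1$ removed. The set

$$E_1=\{x\in Z(R^*):x_1\in\operatorname{Re}\Sigma\}$$

has at most $CD^3$ points; it is taken to be empty if $R^*$ is constant. Define $E_2$ by interchanging the variables, and put $E=E_1\cup E_2$. A real singular point of $R$ lies on $Z(R^*)$, and the leading coefficient or the discriminant vanishes there. Hence it belongs to $E$.

Let $z\in Z(R)$ and $0<r\le\operatorname{dist}(z,E)$. We may assume $z=0$, $\partial_2R(0)\ne0$ and $|\partial_1R(0)|\le|\partial_2R(0)|$. Then $R^*(0)=0$, so $0\notin\operatorname{Re}\Sigma$. Let $H$ be the component of $\mathbb R\setminus\operatorname{Re}\Sigma$ containing $0$.

On the strip $H+i\mathbb R$, the roots of $R(x_1,\cdot)$ are holomorphic functions of $x_1$, distinct at every point. A root which is real at one point of $H$ is real on $H$. For every root $\theta$ and each of the six slopes, $\theta'-\sigma$ vanishes either identically or nowhere.

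The root $\theta_0$ through the origin therefore satisfies $|\theta_0'|\le1$ on $H$. At a finite endpoint of $H$ its graph ends in a point of $E_1$. Consequently $H\supset(-r/2,r/2)$.

We retain the real roots whose graphs meet $[-r/10,r/10]^2$. Each of them satisfies $|\theta'|<2$ on $H$. Otherwise $|\theta'|\ge2$, and hence $|\theta'-\theta_0'|\ge1$, throughout $H$. Since $|\theta-\theta_0|\le r/5$ somewhere in $[-r/10,r/10]$, the two roots would meet in $H$, which is impossible.

Thus $\theta'$ omits $\pm3$ on the disc $|x_1|<r/2$, and $\theta'(0)\in[-2,2]$. By Montel's theorem, holomorphic functions omitting two fixed values form a normal family. Hence $|\theta'-\theta'(0)|\le1/2$ for $|x_1|\le c_1r$, with an absolute constant $c_1$. This gives the first two inequalities in (4).

Let $h$ be the difference of two distinct retained roots, and suppose that it is not constant. The polynomials $R^*(x_1,x_2)$ and $R^*(x_1,x_2+\lambda)$ are coprime unless $\lambda$ is a difference of two roots of $R^*(0,\cdot)$. By Bézout's theorem, $h$ takes every other value $\lambda$ at no more than $D^2$ points. By the open mapping theorem the same holds for all $\lambda$.

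Since $h$ has no zeros, $\log h$ is holomorphic on the strip. By Bloch's theorem, its image contains a disc of radius $cr|h'(x_1)/h(x_1)|$ whenever $|x_1|\le r/4$. A disc of radius greater than $\pi D^2$ contains $D^2+1$ points congruent modulo $2\pi i$. Therefore

$$|h'|\le CD^2r^{-1}|h|\qquad\text{for }|x_1|\le r/4 .$$

This also holds for constant $h$. Rescaling by $s=c_0r/D^2$, with $c_0$ small, completes the proof. ■

We say that $R$ *describes the pattern in a set $O$* if each component of $O\setminus Z(R)$ lies in one of the sets $A_a$, $A_b$, $I$, $\mathbb R^2\setminus\Omega$.

LEMMA 3.2 *Let* (C1) *hold. There are $s_0>0$, $\kappa\in(0,1/10)$ and $C$, depending only on the data, with the following property. Let $R$ vanish on $\partial\Omega$, be flat at $z$ on a scale $s\le s_0$, and describe the pattern in $B$. Suppose that $B$ contains no vertex and meets at most one side of $\Omega$. Let $\theta$ be one of the $\theta_i$, with $|\theta(0)|\le1/10$, and put*

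$$U=\{(\xi,\eta)\in\mathbb C^2:|\xi|<\kappa,\ |\eta-\theta(\xi)|<\kappa\}.$$

*If $G$ is a layer adjacent to the graph of $\theta$ and $G\cap U\subset\Omega$, then the solution $w$ of* (3) *extends from $G\cap U$ to a holomorphic function on $U$ bounded by $C/s$.*

*Proof.* We first slide all the graphs along themselves. For $|\tau|\le1/2$ and a point of $B$ with $\eta=(1-\lambda)\theta_i(\xi)+\lambda\theta_{i+1}(\xi)$, $0\le\lambda\le1$, set

$$\Psi_\tau(\xi,\eta)=\bigl(\xi+\tau,\ (1-\lambda)\theta_i(\xi+\tau)+\lambda\theta_{i+1}(\xi+\tau)\bigr).$$

In the two outer layers, shift $\xi$ by $\tau$ and keep the vertical distance to the adjacent graph fixed. Choose a fixed smooth cutoff $0\le\zeta\le1$, supported in the interior of $B$ and equal to $1$ on $\frac12B$. For complex $|t|\le1/2$ define

$$\Phi_t(\xi,\eta)=\Psi_{t\zeta(\xi,\eta)}(\xi,\eta),$$

and extend $\Phi_t$ by the identity outside $B$.

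With $h=\theta_{i+1}-\theta_i$, the vertical displacement under $\Psi_\tau$ is

$$\theta_i(\xi+\tau)-\theta_i(\xi)+\lambda\,\bigl(h(\xi+\tau)-h(\xi)\bigr).$$

Here $|\nabla\lambda|\le C/h(\xi)$, while the last inequality in (4) gives $|h(\xi+\tau)-h(\xi)|\le C|\tau|h(\xi)$. The width of the layer thus cancels. Cauchy's inequality bounds $\theta_i''$ on $|\xi|\le3/2$, and we obtain

$$\|\nabla\Phi_t-\mathrm{Id}\|_{L^\infty}\le C|t|,\tag{5}$$

with an absolute constant. The map $t\mapsto\nabla\Phi_t\in L^\infty$ is holomorphic. Estimate (5) is unchanged in the original coordinates.

For small real $t$, the map $\Phi_t$ is a bi-Lipschitz homeomorphism of the plane. It preserves $B$, the graphs and the layers. By continuity in $t$ it preserves each component of $B\setminus Z(R)$. Hence it preserves $\Omega$ and, almost everywhere, $\chi$ and $u_A$. Put

$$J_t=\det\nabla\Phi_t,\qquad \mathsf A_t=J_t(\nabla\Phi_t)^{-1}(\nabla\Phi_t)^{-T}.$$

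In the original coordinates, $w_t=(y_t,v_t)=w\circ\Phi_t\in H_0^1(\Omega)^2$ solves

$$\begin{aligned}-\operatorname{div}(\mathsf A_t\nabla y_t)-J_t\chi v_t&=J_tu_A,\\-\alpha\operatorname{div}(\mathsf A_t\nabla v_t)+J_ty_t&=J_t\,(y_d\circ\Phi_t).\end{aligned}$$

This system depends holomorphically on $t$, and its operator differs from $L_\chi$ by $O(|t|)$. By Lemma 2.2 and the Neumann series, $w_t$ extends to a holomorphic function of $|t|<2t_0$, bounded by $C$ in $H^1_0(\Omega)^2$. The number $t_0>0$ depends only on the data.

We return to the local coordinates, in which this bound becomes $C/s$. Let $\Gamma$ be the graph of $\theta$, and consider the Cauchy data

$$g_0(\xi)=w(\xi,\theta(\xi)),\qquad g_1(\xi)=(\partial_\eta w-\theta'\partial_\xi w)(\xi,\theta(\xi)).$$

If a side of $\Omega$ crosses $B$, it coincides there with one of the graphs. Therefore the interior of $B$ on at least one side of $\Gamma$, say $\eta>\theta$, lies in $\Omega$. If $\Gamma$ is not a side of $\Omega$, the traces from both sides agree, since $w$ is locally in $H^2$.

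For $\varphi\in C_c^\infty(-\frac1{10},\frac1{10})$, let $\psi$ be the product of $\varphi(\xi)$ and a fixed cutoff in $\eta$ which is supported in $(-\frac12,\frac12)$ and equals $1$ on $[-\frac25,\frac25]$. For small real $t$, the definition of $w_t$ and Green's formula with the test function $\psi\circ\Phi_t^{-1}$ give

$$\begin{aligned}\int g_0(\xi+t)\varphi(\xi)\,d\xi&=\int w_t(\xi,\theta(\xi))\varphi(\xi)\,d\xi,\\ \int g_1(\xi+t)\varphi(\xi)\,d\xi&=-\int_{\eta>\theta}\bigl(\mathsf A_t\nabla w_t\cdot\nabla\psi+J_t\,((\Delta w)\circ\Phi_t)\,\psi\bigr).\end{aligned}$$

By (3), $(\Delta w)\circ\Phi_t$ is an affine expression in $w_t$ and $y_d\circ\Phi_t$, with bounded coefficients independent of $t$. Both right-hand sides are thus holomorphic in $t$ and bounded by $Cs^{-1}\|\varphi\|_{H^1}$. Cauchy's inequalities at $t=0$ yield

$$\|g_i^{(l)}\|_{H^{-1}(-1/10,1/10)}\le Cs^{-1}\,l!\,t_0^{-l},\qquad i=0,1,\quad l\ge0 .$$

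By Sobolev's embedding, $g_0$ and $g_1$ extend holomorphically to a fixed disc about $0$, with bound $C/s$.

The set $G\cap U$ is connected, so $\chi$ and $u_A$ are constant on it. There $w$ solves

$$\Delta y=-s^2(\chi v+u_A),\qquad\alpha\Delta v=s^2(y-y_d).\tag{6}$$

In the variables $(\xi,\eta-\theta(\xi))$, the coefficient of the second normal derivative is $1+\theta'^2$. By (4), its real part is at least $3/4$. For small $s_0$, all coefficients and $y_d$ are holomorphic and uniformly bounded in a fixed polydisc.

We apply the linear Cauchy–Kovalevskaya theorem (see John, 1982, Chap. 3). Its domain of existence depends only on these radii and coefficient bounds, and the solution is bounded by a constant times the data. For a suitable $\kappa$ it gives a holomorphic solution $\hat w$ of (6) on $U$, with Cauchy data $g_0,g_1$ and $|\hat w|\le C/s$.

Extend $w-\hat w$ from $G\cap U$ by zero across $\Gamma$. The result is a weak solution of a homogeneous elliptic system with constant coefficients on a connected open set. It is therefore analytic. Since it vanishes on an open subset, $w=\hat w$ on $G\cap U$. ■

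## 4. The Newton step

The *pattern of a function* $V\in L^2(\Omega)$ is given by

$$A_a=\{V<a\},\qquad A_b=\{V>b\},\qquad I=\{a\le V\le b\}.$$

Solving (3) for this pattern is one Newton step for (1).

LEMMA 4.1 *Let* (C1), (C2) *hold, and let $\varepsilon=\|V-\tilde v\|\le1$. The solution $w$ of* (3) *for the pattern of $V$ satisfies*

$$\|w-\tilde w\|\le C\varepsilon^{1+\gamma/4}.$$

*Proof.* We have $L_\chi(\tilde w-w)=(r,0)$, where

$$r=\Pi(\tilde v)-\Pi(V)-\chi(\tilde v-V).$$

Here $|r|\le|V-\tilde v|$, and $r=0$ wherever $|V-\tilde v|<\operatorname{dist}(\tilde v,\{a,b\})$. We divide $\Omega$ according to whether this distance exceeds $\delta$. Lemma 2.1 gives

$$\|r\|_{L^1}\le C\delta^{\gamma/2}\varepsilon+\varepsilon^2/\delta .$$

By Lemma 2.2, $(L_\chi^*)^{-1}$ is uniformly bounded from $L^2$ to $L^\infty$. Duality yields $\|w-\tilde w\|\le C\|r\|_{L^1}$. The choice $\delta=\varepsilon^{1/2}$ proves the assertion. ■

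## 5. Discretization on cut squares

Fix a number $\rho\le1/2$ which is a power of $2$, and a polynomial degree $k\ge1$. A *mesh* $\mathcal Q$ is a partition of $[0,1]^2$ into closed dyadic squares $Q$, of side $\ell(Q)\ge\rho$, such that the sides of touching squares differ by a factor of at most $2$. Each $Q$ then meets at most 13 squares, including itself. These cover its $\ell(Q)/2$-neighborhood in $[0,1]^2$.

A pattern has *degree $D$ on $\mathcal Q$* if it is described in each $Q$ by a nonzero polynomial $P_Q$ of degree at most $D$ which vanishes on the lines containing the sides of $Q$ and of $\Omega$.

Given such a pattern, let $R_Q$ be the square-free part of the product of all $P_{Q'}$ with $Q'\cap Q\neq\emptyset$. It has degree at most $13D$ and describes the pattern in the $\ell(Q)/2$-neighborhood of $Q$. Let $E_Q$ be the corresponding set of Lemma 3.1. It contains the vertices of $\Omega$.

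We fix a sufficiently large integer $K$, and then a sufficiently large integer $K_1$, both depending only on the data. Put $\Lambda=K_1D^2$. Problem (3) is discretized in three steps.

**Refinement.** Within each $Q$, repeatedly split every dyadic square $q$ with $\ell(q)>\rho$ which violates

$$\Lambda\ell(q)\le\min\{\ell(Q),\operatorname{dist}(q,E_Q)\}.\tag{7}$$

On each level at most $C\Lambda^2(1+\#E_Q)\le CD^7$ subsquares of $Q$ are split.

To restore the mesh property, mark all dyadic squares that strictly contain a square of the resulting partition. Starting from $[0,1]^2$, split every dyadic square that meets a marked square of the same size. This multiplies the number of splittings by at most 9 and gives a finer partition $\mathcal Q'$.

This partition is a mesh. Indeed, suppose that $q\in\mathcal Q'$ touches a square of $\mathcal Q'$ of side at most $\ell(q)/4$. Then it touches a split square of side $\ell(q)/2$, which in turn meets a marked square of that size. The parent of the latter is marked and meets $q$, so $q$ would have been split.

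We call the squares of side $\rho$ *small*. All other squares of $\mathcal Q'$ satisfy (7).

**Cutting.** Let $q\in\mathcal Q'$, $q\subset Q$, have side $\ell>\rho$. Suppose first that $Z(R_Q)$ misses the concentric disc of radius $2\ell$. Then the interior of $q$ is one *cell* if it lies in $\Omega$, and is discarded if it does not.

Otherwise choose $z\in Z(R_Q)$ in this disc, and put $s=K\ell$. By (7) and Lemma 3.1, for large $K_1$ the polynomial $R_Q$ is flat at $z$ on the scale $s\le s_0$ and describes the pattern in $B$. The ratio of $s$ to the distance from $z$ to the vertices is $O(K/K_1)$. Hence $B$ contains no vertex and meets at most one side of $\Omega$. The *cells* of $q$ are those nonempty intersections of its interior with the layers which lie in $\Omega$. There are at most $13D+1$ of them. Small squares carry no cells.

The boundaries of the cells consist of arcs of the graphs and pieces of sides of squares. We cut them into *edges* at the corners of the squares and at the isolated intersections of graphs with sides. Each edge is a graph over a coordinate axis with Lipschitz constant at most 3. Integrals over an edge are taken with respect to that coordinate. By Bézout's theorem, the total number $M$ of squares, cells and edges satisfies

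$$M\le CD\,\#\mathcal Q',\qquad\#\mathcal Q'\le CD^7\log(1/\rho)\,\#\mathcal Q.\tag{8}$$

It is essential that this bound is linear in $\#\mathcal Q$.

**Least squares.** Let $X$ be the space of pairs $W=(Y,V)$ which are polynomials of degree at most $k$ on each cell and vanish elsewhere. With $[\,\cdot\,]$ denoting the jump across an edge, we minimize over $X$ the functional

$$F(W)=\sum_{\text{cells }T}\|L_\chi W-(u_A,y_d)\|_{L^2(T)}^2+\sum_{\text{edges }e}\|[W]\|_{L^2(e)}^2+\sum_{e\not\subset\partial\Omega}\|[\nabla W]\|_{L^2(e)}^2 .$$

LEMMA 5.1 *For every $(Y,V)\in X$, the pattern of $V$ has degree $45kD$ on $\mathcal Q'$.*

*Proof.* For $q\subset Q$, multiply $R_Q$ by the four linear functions defining the sides of $q$, and by the polynomials $V|_T-a$ and $V|_T-b$ for all cells $T$ of $q$. Omit factors that vanish identically. The product describes the new pattern in $q$. Its degree is at most $13D+4+2k(13D+1)\le45kD$. ■

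LEMMA 5.2 *Let* (C1) *hold, and let $w$ solve* (3). *Every $W\in X$ satisfies*

$$\|w-W\|\le CM^{1/2}\bigl(F(W)^{1/2}+\rho\bigr).\tag{9}$$

*There is a constant $K_2$, depending only on the data, such that for $k\ge K_2\log(1/\rho)$ some $W^*\in X$ satisfies*

$$F(W^*)\le CM\rho^{2\beta}.\tag{10}$$

*Each polynomial of $W^*$ is bounded by $C/\rho$ on the whole square containing its cell.*

*Proof.* For every edge $e$ and $f\in H^{3/2+\beta}(\Omega)$,

$$\|f\|_{L^2(e)}+\|\nabla f\|_{L^2(e)}\le C|e|^\beta\|f\|_{H^{3/2+\beta}(\Omega)},\tag{11}$$

where $|e|$ is the length of $e$. To see this, extend $f$ to the plane and straighten $e$ by a bi-Lipschitz shear. The traces of $f$ and $\nabla f$ lie in $H^\beta(\mathbb R)\subset L^{2/(1-2\beta)}(\mathbb R)$, and Hölder's inequality applies.

Let $p\in H_0^1(\Omega)^2$ solve $L_\chi^*p=w-W$. Then

$$\|w-W\|^2=\int_\Omega(u_A,y_d)\cdot p-\sum_T\int_TW\cdot L_\chi^*p .$$

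The closed cells contain no vertices, so $p$ is of class $H^2$ near each of them. Green's formula turns the right-hand side into three kinds of terms:

- the cell residuals paired with $p$;
- the jumps of $W$ and of its normal derivative, paired with the normal derivative of $p$ and with $p$, respectively;
- the integral of $(u_A,y_d)\cdot p$ over the part of $\Omega$ in small squares.

Since $p=0$ on $\partial\Omega$, no derivative of $W$ occurs there. The small squares have total area at most $M\rho^2$. Lemma 2.2, (11) and the Cauchy–Schwarz inequality now give (9).

For (10), we claim that $w$ extends holomorphically from each cell $T\subset q$ to the complex $c\ell(q)$-neighborhood of $q$, with bound $C/\rho$. In the first case of the cutting step, $w$ is a bounded solution of an elliptic system with constant coefficients and analytic right-hand side in the disc of radius $2\ell(q)$. The claim is then the interior analytic estimate (Morrey, Nirenberg, 1957), scaled to this disc.

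In the second case, join a point of $T$ to $z$ by a segment. The segment meets a graph $\theta$ bounding the layer of $T$, at distance at most $3\ell(q)$ from $z$. In local coordinates, $|\theta(0)|\le12/K$. For large $K$, the set $U$ of Lemma 3.2 contains the complex $\ell(q)$-neighborhood of $q$. This proves the claim.

Truncating the Chebyshev expansions of these extensions on $q$, we obtain $W^*\in X$ with the stated bound and

$$\|w-W^*\|_{C^2(\overline T)}\le C\rho^{-3}\exp(-ck)\qquad\text{for every cell }T.$$

The functions $w,\nabla w$ have no jumps inside $\Omega$, and $w=0$ on $\partial\Omega$. Hence every term of $F(W^*)$ is at most $C\rho^{-6}\exp(-2ck)$, except on edges adjoining small squares. Such an edge has length at most $\rho$, and by (11) it contributes at most $C\rho^{2\beta}$ in addition. For large $K_2$ this gives (10). ■

## 6. Convergence analysis

For the count of bit operations we need one more assumption.

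(C3) The numbers $\alpha,a,b$ and the vertices of $\Omega$ are rational. At rational points of a neighborhood of $\overline\Omega$, the function $y_d$ can be evaluated with error $2^{-m}$ in time polynomial in $m$ and the length of the argument.

THEOREM 6.1 *Let* (C1), (C2) *hold. There is a constant $C$, depending on the data, such that for every integer $n\ge2$ there are piecewise polynomial functions $Y,V$ of degree at most $Cn$, on cells bounded by algebraic curves, with*

$$\|\Pi(V)-\tilde u\|\le2^{-n},\qquad\|Y-\tilde y\|\le2^{-n}.$$

*The functions and their cells are specified by at most $\exp(C\log^3n)$ parameters. If* (C3) *also holds, such functions can be computed in at most $\exp(C\log^3n)$ bit operations.*

*Proof.* It suffices to consider large $n$. Put $\mu=\gamma/8$, and let $C_1$ be the constant of Lemma 4.1. Choose $\varepsilon_*\in(0,1/2]$ with $2C_1\varepsilon_*^\mu\le1$.

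Fix a pair $W_0=(Y_0,V_0)$ with $\|W_0-\tilde w\|\le\varepsilon_*$ which takes a constant rational value on each square of a uniform dyadic mesh $\mathcal Q_0$. This starting point does not depend on $n$, and any convergent standard method provides one. The pattern of $V_0$ has a fixed degree $D_0$ on $\mathcal Q_0$. Set

$$\rho=2^{-\lceil2n/\beta\rceil},\qquad k=\lceil K_2\log(1/\rho)\rceil,\qquad j_*=\Bigl\lceil\frac{\log n}{\log(1+\mu)}\Bigr\rceil .$$

For $j=0,\dots,j_*-1$, apply Section 5 to the pattern of $V_j$ on $\mathcal Q_j$. This gives a mesh $\mathcal Q_{j+1}$ and a least squares solution $W_{j+1}=(Y_{j+1},V_{j+1})$.

*Size.* Since $k=O(n)$, Lemma 5.1 and (8) give

$$D_{j+1}\le CnD_j,\qquad\#\mathcal Q_{j+1}\le CnD_j^7\,\#\mathcal Q_j .$$

Consequently, for $j\le j_*$,

$$\log D_j\le C(j+1)\log n\le C\log^2n,\qquad\log\#\mathcal Q_j\le C(j+1)^2\log n\le C\log^3n .$$

Thus, in every step, $M$ and the number of coefficients of $W_j$ and of the polynomials $R_Q$ are at most $\exp(C\log^3n)$. These bounds do not depend on the accuracy of the iterates.

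*Error.* By Lemma 5.2, each linear problem is solved with error at most

$$CM\rho^\beta\le CM2^{-2n}\le2^{-n-1}.$$

Put $\varepsilon_j=\|W_j-\tilde w\|$. As long as $\varepsilon_j\le\varepsilon_*$, Lemma 4.1 yields

$$\varepsilon_{j+1}\le C_1\varepsilon_j^{1+2\mu}+2^{-n-1}\le\max\{\varepsilon_j^{1+\mu},2^{-n}\}.$$

By induction, $\varepsilon_j\le\varepsilon_*$ and $\varepsilon_j\le\max\{2^{-(1+\mu)^j},2^{-n}\}$. Hence $\varepsilon_{j_*}\le2^{-n}$. Since $\Pi$ is nonexpansive, $(Y,V)=W_{j_*}$ has the required accuracy.

*Work.* Assume (C3). The error analysis used only the inequality $F(W_j)\le CM\rho^{2\beta}$. We show that a pair with this property can be computed, with coefficients of $O(n)$ bits. The coefficients refer to monomials centered at $q$ and scaled by $\ell(q)$.

Suppose that the previous iterates have this form. Then $P_Q$ and $R_Q$ may be taken with integer coefficients. Passing to a factor increases the coefficient length by at most a constant times the degree. The lengths $b_j$ in step $j$ therefore satisfy $b_{j+1}\le C(b_j+n^CD_j)$, so $b_j\le\exp(C\log^2n)$.

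For a fixed number of variables, the following tasks take time polynomial in the degrees, the coefficient lengths and the requested number of digits (see Basu, Pollack, Roy, 2006): computing greatest common divisors and resultants, deciding real polynomial systems, finding sample points, and ordering and approximating real roots. These tasks produce $R_Q$, decide (7), and determine the cells and edges.

Let $\mathbf c$ be the coefficient vector of $W$. By Lemma 5.2, the vector $\mathbf c^*$ of $W^*$ has norm $2^{O(n)}$. Choose a dyadic number $\omega=2^{-O(n)}$ with $\omega(1+|\mathbf c^*|^2)\le\rho^{2\beta}$. We compute a rational quadratic polynomial $\hat F$ with

$$|\hat F(\mathbf c)-F(\mathbf c)|\le\tfrac\omega2(1+|\mathbf c|^2)\qquad\text{for all }\mathbf c .$$

For this it suffices to evaluate each coefficient of $F$ to $O(n)$ bits. On each square, replace $y_d$ and the $\theta_i$ by their interpolants at $O(n)$ equidistant nodes per variable. For large $K,K_1$ these functions are holomorphic on discs whose radii are large multiples of $\ell(q)$, so the interpolants converge geometrically. The integrands and their first derivatives are bounded by $2^{O(n)}$. What remains are integrals of univariate polynomials between algebraic endpoints, which are evaluated in polynomial time.

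The minimizer $\mathbf c$ of $\hat F(\mathbf c)+\omega|\mathbf c|^2$ solves a positive definite rational linear system. It satisfies

$$F(\mathbf c)+\tfrac\omega2|\mathbf c|^2\le F(\mathbf c^*)+\tfrac32\omega|\mathbf c^*|^2+\omega\le CM\rho^{2\beta}.$$

In particular $|\mathbf c|\le2^{O(n)}$, and rounding to $O(n)$ bits preserves the bound on $F$ up to a constant factor. Each step thus takes time polynomial in $n,M,D_j,b_j$. Summing over the $j_*$ steps proves the theorem. ■

With $N$ parameters, the theorem gives the error $\exp(-\exp(c(\log N)^{1/3}))$ for large $N$. This is $o(\exp(-\log^mN))$ for every $m$. We finally show that straight edges cannot achieve such a rate, whatever grading, anisotropy and degrees are used. The exponent below is not optimized.

PROPOSITION 6.1 *Let* (C1) *hold. Suppose that, at some point of $\Omega$, $\tilde v=b$, $\nabla\tilde v\ne0$, and the curve $\{\tilde v=b\}$ has nonzero curvature. If $Y$ is a polynomial of degree at most $N$ on each triangle of a partition of $\Omega$ into at most $N$ triangles, then $\|Y-\tilde y\|\ge cN^{-80}$.*

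*Proof.* We may assume $\|Y-\tilde y\|\le1$. Fix a short arc of the curve about the given point, and let $\nu$ be the normal at that point. The $r$-neighborhood of a line covers a part of the arc of length at most $C\sqrt r$. Hence some point $x_0$ of the arc has distance at least $r=cN^{-2}$ from all edges.

On the disc of radius $r/2$ about $x_0$, the inequalities of Markov and Nikolskii bound the fourth derivatives of $Y$ by $C(N^2/r)^5\le CN^{20}$. Let $\varphi\ge0$ be smooth, supported in the unit disc and positive at $0$. For $h\le r/2$ put $\varphi_h=h^{-2}\varphi((\cdot-x_0)/h)$.

Near the arc, $\Delta\tilde y=-\min(\tilde v,b)$. Thus $\partial_\nu^2\Delta\tilde y$ is the sum of a bounded function and a measure on the curve with density $(\partial_\nu\tilde v)^2/|\nabla\tilde v|\ge c$. Therefore

$$c/h-C\le\langle\partial_\nu^2\Delta\tilde y,\varphi_h\rangle\le CN^{20}+Ch^{-5}\|Y-\tilde y\| .$$

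Taking $h$ to be a small multiple of $N^{-20}$ gives the assertion. ■

Theorem 6.1 is an asymptotic result, and we make no claim about efficiency at moderate accuracy. Assumption (C2) enters only through Lemma 2.1; it excludes, for example, a harmonic target combined with a zero bound. We have not proved a bound polynomial in $n$, and the proof does not cover three space dimensions or nonlinear state equations.
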